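# Which subsets of the bidual are subdifferentials of conjugate functions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the subsets of the bidual of a real Banach space $X$ that have the form $\partial f^*(x^*)$, where $f$ is an arbitrary function on $X$. Every nonempty weak\*\*-closed convex set has this form if and only if either $X$ is reflexive, or the norm-open convex subsets of $X^*$ are weak\* $F_\sigma$ sets and the density of $X^*$ is less than the bounding number $\mathfrak b$. Under the continuum hypothesis these are exactly the reflexive spaces and the spaces with separable dual, but that description is independent of ZFC. If only bounded sets are considered, the $F_\sigma$ condition alone is necessary and sufficient. For weakly compactly generated $X$, it means that $X$ is Asplund and weak\*\* sequentially dense in its bidual. An example shows that this last equivalence fails in general, and that the condition is not determined by the isomorphism class of $X^*$.

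**Key words.** Conjugate function, subdifferential, bidual, Asplund space, bounding number.

**Mathematics Subject Classification:** 46B10, 46B26, 49N15, 03E17.

## 1 Introduction

The purpose of this paper is to determine which sets can be the subdifferential of a conjugate function at a point. The question is suggested by the formulas of Correa and Hantoute [4]. For any function $f$ on a Banach space $X$, they write $\partial f^*(x^*)\subset X^{**}$ as an intersection of weak\*\* closures of convex subsets of $X$. They also point out that this set may be larger than the closure of its part in $X$ [4, Remark 5]. Now every weak\*\*-closed convex subset of $X^{**}$ is an intersection of that kind, as one sees by using half-spaces. It is therefore natural to ask whether closedness and convexity are the only constraints. Equivalently, one asks which sets are the solution sets of relaxed problems $\min f^{**}$.

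They are the only constraints when $X$ is reflexive or $X^*$ is separable. Our main result identifies all the spaces for which this happens. It shows that the assertion "there are no others" is equivalent to the set-theoretic equality $\mathfrak b=\omega_1$. The phenomenon is due to unbounded subdifferentials, that is, to the situation without continuity assumptions that [4] was designed to cover. For instance, in the bidual of $c_0\oplus\ell_2(\mathfrak c)$ every nonempty weak\*\*-compact convex set is the subdifferential of a conjugate, while some weak\*\*-closed convex cone is not.

The closest earlier work is that of Castillo, González and Papini [3]. Working mainly in separable spaces, they represent weak\*\*-compact convex sets by nested sequences of bounded convex subsets of $X$. For bounded sets our question turns out to be equivalent to the existence of such a representation, and we claim no novelty for bounded sets in separable spaces. The results that we believe to be new concern nonseparable spaces and unbounded sets.

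The paper is arranged as follows. Section 2 gives a criterion for a single set and states the two classification results, Theorem 4 for bounded sets and Theorem 5 for arbitrary ones. Section 3 compares them with the literature and contains the example mentioned in the abstract. The two theorems are proved in Section 4.

In what follows $X$ is a real Banach space, regarded as a subspace of $X^{**}$. Its closed unit ball is $B_X$, and $\theta$ denotes the null vector of any space. The weak\*\* topology is $\sigma(X^{**},X^*)$, and $\overline A^{w^{**}}$ is the corresponding closure. Topological terms without qualification refer to the norm. We write $\mathrm I_A$ for the indicator function of $A$ and, when $A\subset X^{**}$,
$$\sigma_A(u):=\sup_{z\in A}\langle z,u\rangle\qquad(u\in X^*).$$
This function is weak\* lsc if $A\subset X$, and it is continuous if $A$ is nonempty and bounded.

For $f:X\to\overline{\mathbb R}$, the conjugate $f^*$ is defined on $X^*$ and the biconjugate $f^{**}$ on $X^{**}$. If $f^*(x^*)$ is finite, then
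$$\partial f^*(x^*):=\{z\in X^{**}\mid f^{**}(z)+f^*(x^*)\le\langle z,x^*\rangle\},$$
and this set is empty otherwise.

Let $g$ be proper, convex and lsc on $X$. The epigraph of $g^{**}$ is the weak\*\* closure of that of $g$, and so
$$\{g^{**}\le0\}=\bigcap_{n\ge1}\overline{\{g\le 1/n\}}^{w^{**}}.\tag{1}$$
If $h$ is finite, convex and continuous, then $(g+h)^*$ is the inf-convolution of $g^*$ and $h^*$ (see [14]). Hence
$$(g+h)^{**}=g^{**}+h^{**}.\tag{2}$$

The space $X$ is *Asplund* if its separable subspaces have separable duals or, equivalently, if $X^*$ has the Radon–Nikodým property. It is *weakly compactly generated* (WCG) if some weakly compact set spans a dense subspace. The least cardinality of a dense subset of $X^*$ is written $\operatorname{dens}X^*$.

Finally, let $\mathbb N:=\{1,2,\dots\}$. A family $\mathcal B\subset\mathbb N^{\mathbb N}$ is *unbounded* if for every $\psi\in\mathbb N^{\mathbb N}$ some $\varphi\in\mathcal B$ satisfies $\varphi(n)>\psi(n)$ for infinitely many $n$. The least cardinality of an unbounded family is $\mathfrak b$. One has $\omega_1\le\mathfrak b\le\mathfrak c$, and each of $\mathfrak b=\omega_1$ and $\mathfrak b>\omega_1$ is consistent relative to ZFC (see [2]).

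## 2 Sets realized by the subdifferential of the conjugate

**Definition 1** *A nonempty set $F\subset X^{**}$ is called realizable if $F=\partial f^*(x^*)$ for some $f:X\to\overline{\mathbb R}$ and some $x^*\in X^*$.*

We first collect the results from Banach space theory that will be needed.

**Proposition 1**

(i) (Haydon [7]) *$X$ contains no copy of $\ell_1$ if and only if every $z\in X^{**}$ is universally measurable on $(B_{X^*},w^*)$. In that case the norm-closed convex hull of every weak\*-compact subset of $X^*$ is weak\*-compact.*

(ii) (Stegall [12]) *If $S$ is a separable Banach space and $S^*$ is not separable, then $S^*\times S^{**}$ contains a biorthogonal system of cardinality $\mathfrak c$.*

(iii) ([6, Theorem 6.3]) *$X$ is WCG and Asplund if and only if it has a shrinking Markushevich basis, that is, a biorthogonal system $(x_\gamma,x_\gamma^*)_{\gamma\in\Gamma}$ such that the $x_\gamma$ span a dense subspace of $X$ and the $x^*_\gamma$ span a dense subspace of $X^*$.*

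(iv) (Fabian and Godefroy [5]; see also [6]) *If $X$ is Asplund, there is a biorthogonal system $(y_i,z_i)_{i\in I}$ in $X^*\times X^{**}$ such that the $y_i$ span a dense subspace of $X^*$.*

(v) (James [8]) *If $X$ is not reflexive, there are bounded sequences $(x_m)_{m\ge0}\subset X$ and $(v_k)_{k\ge0}\subset X^*$ with $\langle x_m,v_k\rangle=1$ for $k\le m$ and $\langle x_m,v_k\rangle=0$ for $k>m$.*

The following elementary criterion is the starting point.

**Theorem 2** *For a nonempty weak\*\*-closed convex set $F\subset X^{**}$, the following are equivalent:*

(i) *$F$ is realizable;*

(ii) *$F=\bigcap_n\overline{C_n}^{w^{**}}$ for some sequence of convex sets $C_n\subset X$;*

(iii) *$F=\{f^{**}=0\}$ for some nonnegative Lipschitz convex function $f$ on $X$;*

(iv) *$\operatorname{epi}\sigma_F$ contains countably many weak\*-compact convex sets whose union is dense in it.*

*If $F$ is bounded and realizable, the sets $C_n$ can be taken closed, bounded and decreasing, and then*
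$$\sigma_F=\inf_n\sigma_{C_n}.\tag{3}$$

**Proof.** (i)⇒(ii). Let $F=\partial f^*(x^*)$. The function $g:=\overline{\operatorname{co}}f-x^*+f^*(x^*)$ is proper, convex and lsc, and $F=\{g^{**}\le0\}$. So (1) applies.

(ii)⇒(iii). Let $d_n$ be the distance function to $C_n$. Then
$$d_n^{**}(z)=\sup_{\|u\|\le1}\{\langle z,u\rangle-\sigma_{C_n}(u)\}.$$
This function is nonnegative and 1-Lipschitz, extends $d_n$, and vanishes exactly on $\overline{C_n}^{w^{**}}$. Fixing $z_0\in F$, we get $d_n\le\|z_0\|+\|\cdot\|$. Thus $f:=\sum_n2^{-n}d_n$ is finite, convex and Lipschitz, and its partial sums $f_N$ satisfy
$$f_N\le f\le f_N+2^{-N}(\|z_0\|+\|\cdot\|).$$
Taking biconjugates and using (2), we obtain $f^{**}=\sum_n2^{-n}d_n^{**}$. This function vanishes exactly on $F$.

(iii)⇒(i). Here $f^*(\theta)=-\inf f^{**}=0$, so $F=\partial f^*(\theta)$.

(iii)⇒(iv). By (1), the decreasing sets $C_n:=\{f\le1/n\}$ satisfy (ii). The function $p:=\inf_n\sigma_{C_n}$ is convex and majorizes $\sigma_F$, and its conjugate on $X^{**}$ is $\mathrm I_F$. By the Fenchel–Moreau theorem, the norm-lsc hull of $p$ is $\sigma_F$. Therefore the weak\*-compact convex sets $\operatorname{epi}\sigma_{C_n}\cap(nB_{X^*}\times[-n,n])$ have dense union in $\operatorname{epi}\sigma_F$.

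(iv)⇒(ii). Let $K_n$ be nonempty sets as in (iv), and define
$$h_n(x):=\max_{(u,t)\in K_n}\{\langle x,u\rangle-t\}\qquad(x\in X).$$
The function $u\mapsto\inf\{t\mid(u,t)\in K_n\}$ is proper, convex and weak\* lsc, so it equals $h_n^*$. Hence $h_n^{**}(z)=\sup_{(u,t)\in K_n}\{\langle z,u\rangle-t\}$. By density, $F=\bigcap_n\{h_n^{**}\le0\}$. Applying (1) to each $h_n$ gives (ii).

Finally, suppose that $F\subset rB_{X^{**}}$. Adding $rB_X$ to the sequence in (ii) makes the function $f$ constructed above coercive. Its sublevel sets $C_n:=\{f\le1/n\}$ are then closed, bounded and decreasing. Given $u\in X^*$, let $z_n$ maximize $u$ on $\overline{C_n}^{w^{**}}$. Any weak\*\* cluster point of $(z_n)$ lies in $F$, and (3) follows. ■

**Corollary 3** *A singleton $\{z\}\subset X^{**}$ is realizable if and only if $z$ is the weak\*\* limit of a sequence in $X$.*

**Proof.** If $x_n\to z$, use $C_n:=\operatorname{co}\{x_k\mid k\ge n\}$ in Theorem 2(ii). Conversely, take bounded decreasing sets $C_n$ as in Theorem 2 and pick $x_n\in C_n$. The bounded sequence $(x_n)$ has $z$ as its only weak\*\* cluster point. ■

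We can now state the classification results, whose proofs are given in Section 4. The first one concerns bounded sets.

**Theorem 4** *Consider the following properties of a Banach space $X$:*

(a) *every nonempty weak\*\*-compact convex subset of $X^{**}$ is realizable;*

(b) *every norm-open convex subset of $X^*$ is a countable union of weak\*-closed sets;*

(c) *$X$ is Asplund, and every element of $X^{**}$ is the weak\*\* limit of a sequence in $X$.*

*Then* (a)⇔(b)⇒(c). *If $X$ is WCG, the three properties are equivalent.*

The second one is the main result of the paper.

**Theorem 5** *For any Banach space $X$, the following are equivalent:*

(d) *every nonempty weak\*\*-closed convex subset of $X^{**}$ is realizable;*

(e) *either $X$ is reflexive, or $X$ satisfies* (b) *and $\operatorname{dens}X^*<\mathfrak b$.*

Combining the two theorems gives the next statement.

**Corollary 6** *A nonreflexive WCG space $X$ satisfies* (d) *if and only if it is Asplund, weak\*\* sequentially dense in $X^{**}$, and $\operatorname{dens}X^*<\mathfrak b$. In particular, $c_0\oplus\ell_2(\Gamma)$ satisfies* (a) *for every set $\Gamma$, and it satisfies* (d) *exactly when $|\Gamma|<\mathfrak b$.*

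**Corollary 7** *The assertion*

> *a Banach space satisfies* (d) *if and only if it is reflexive or has separable dual*

*is equivalent to $\mathfrak b=\omega_1$. It therefore holds under the continuum hypothesis and is independent of ZFC.*

**Proof.** If $X^*$ is separable, its open subsets are countable unions of closed balls, so (b) holds. If $\mathfrak b=\omega_1$, the inequality in (e) says that $X^*$ is separable, and the assertion is Theorem 5. If $\mathfrak b>\omega_1$, then $c_0\oplus\ell_2(\omega_1)$ is a counterexample by Corollary 6. ■

## 3 Remarks, comparisons and an example

**Remark 1** By the last part of Theorem 2, property (a) is the *convex representation property* of [3]. Theorem 4 characterizes it in all Banach spaces by (b), and in WCG spaces by (c). For separable $X$ it amounts to the separability of $X^*$. By Corollary 3 and the theorem of Odell and Rosenthal [10], a separable space realizes all singletons exactly when it contains no copy of $\ell_1$. So the James tree space realizes all singletons but fails (a). The space $c_0(\omega_1)$ is WCG and Asplund, yet it does not realize the singleton formed by the constant function $1$.

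**Remark 2** The cardinal $\mathfrak b$ also governs the heredity problem for WCG spaces. Rosenthal [11] found a non-WCG subspace of a WCG space, and the least density of such a subspace is $\mathfrak b$; see Avilés [1] and the references there. The domination argument of Lemma 13 below is borrowed from that theory. The converse direction is of a different kind: the counterexamples there are specially constructed spaces, whereas Lemma 14 produces an obstruction in every nonreflexive Asplund space of sufficiently large density.

**Remark 3** Property (a) is immediate when $X^*$ is WCG. Choose an increasing sequence of weakly compact convex sets $W_n$ with dense union in $X^*$. For bounded $F$, the sets $\operatorname{epi}\sigma_F\cap(W_n\times[-n,n])$ then satisfy Theorem 2(iv). Theorem 4 goes beyond this case: the space $X_1$ below satisfies (a), but its dual cannot be WCG, since $X_2$ fails (a).

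The next example shows that the WCG assumption cannot be dropped from Theorem 4. It combines the families of sequences used by Talagrand [13] with an extension in the style of Johnson and Lindenstrauss [9].

**Proposition 8** *There are Banach spaces $X_1$ and $X_2$ with isomorphic duals, both satisfying* (c), *such that $X_1$ satisfies* (a) *and $X_2$ does not.*

**Proof.** Let $\Gamma:=\mathbb N^{\mathbb N}$. For $\gamma\ne\gamma'$, let $\Delta(\gamma,\gamma')$ be the first index at which they differ. Call an infinite set a *fan* if $\Delta$ is constant on its pairs. Call a set *thin* if $\Delta$ is not constant on the pairs of any three of its points. Thus a thin set meets a fan in at most two points. We need two facts.

First, every uncountable set contains an infinite thin set. Indeed, it has an accumulation point $\gamma$ in the product topology, and any of its sequences $(\gamma_k)$ with $\Delta(\gamma_k,\gamma)$ strictly increasing is thin.

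Second, in any countable cover of $\Gamma$ some member contains a fan. Indeed, a set without fans takes finitely many values in each coordinate, by induction on the coordinate. A diagonal argument shows that countably many such sets cannot cover $\Gamma$.

Fix a maximal family $\mathcal A$ of fans with pairwise finite intersections. Every fan then has infinite intersection with some $a\in\mathcal A$.

*The space $X_1$.* Let $W$ be the Banach space of functions $y:\Gamma\to\mathbb R$ such that
$$\|y\|:=\sup_{T\text{ thin}}\Big(\sum_{\gamma\in T}y(\gamma)^2\Big)^{1/2}<\infty .$$
Let $Y$ be the closed span of the unit vectors $e_\gamma$, with coordinate functionals $e_\gamma^*$. Restriction to a subset of $\Gamma$ does not increase the norm. Moreover, disjointly supported vectors satisfy
$$\Big\|\sum_{k\le n}y_k\Big\|^2\le\sum_{k\le n}\|y_k\|^2.\tag{4}$$

The $e_\gamma^*$ span a dense subspace of $Y^*$. Otherwise there would be $y^*\in Y^*$, $\varepsilon>0$ and disjoint finitely supported vectors $y_k\in B_Y$ with $\langle y_k,y^*\rangle>\varepsilon$ for all $k$, contrary to (4). So $Y$ is WCG and Asplund by Proposition 1(iii).

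If $z\in Y^{**}$, the finite restrictions of the function $\gamma\mapsto\langle z,e_\gamma^*\rangle$ have norm at most $\|z\|$. This function thus belongs to $W$, and it has countable support by the first fact. Consequently $z$ is the weak\*\* limit of a sequence of its finite restrictions. Hence $X_1:=Y\oplus\ell_2(\mathcal A)$ is WCG and satisfies (c). By Theorem 4 it satisfies (a).

*The space $X_2$.* Let $q:W\to W/Y$ be the quotient map, and let $1_a$ be the characteristic function of $a\in\mathcal A$. Then $\|1_a\|\le\sqrt2$, and finitely many members of $\mathcal A$ become disjoint after finitely many points are removed. So by (4), the formula $Rc:=q(\sum_ac_a1_a)$, for finitely supported $c$, extends to a bounded operator $R:\ell_2(\mathcal A)\to W/Y$. Put
$$X_2:=\{(y,c)\in W\times\ell_2(\mathcal A)\mid qy=Rc\},$$
with the maximum norm. The map $(y,c)\mapsto c$ is onto $\ell_2(\mathcal A)$, and its kernel is $Y\times\{\theta\}$, which we identify with $Y$. It follows that $Y$ and the vectors $(1_a,e_a)$, where $e_a$ is the unit vector of $\ell_2(\mathcal A)$, span a dense subspace of $X_2$. It also follows that $X_2^{**}=X_2+Y^{\perp\perp}$, so $X_2$ is weak\*\* sequentially dense in its bidual.

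Define $\delta_\gamma,\eta_a\in X_2^*$ by $\delta_\gamma(y,c):=y(\gamma)$ and $\eta_a(y,c):=c_a$. The finite restrictions of $y\in W$ lie in $Y$ and have norm at most $\|y\|$. Hence $e_\gamma^*\mapsto\delta_\gamma$ extends to a bounded right inverse $J:Y^*\to X_2^*$ of the restriction map. Therefore
$$X_2^*=J(Y^*)\oplus Y^\perp\cong Y^*\oplus\ell_2(\mathcal A)\cong X_1^*.$$
In particular $X_2$ is Asplund, and so it satisfies (c).

Let $Q$ be the projection onto $Y^\perp$ along $J(Y^*)$. The open convex set $U:=\{u\mid\|Qu\|<1/2\}$ contains every $\delta_\gamma$. It contains no $\eta_a$, because $Q\eta_a=\eta_a$ and $\|\eta_a\|\ge1/\sqrt2$.

Suppose that $U=\bigcup_nH_n$ with each $H_n$ weak\*-closed. For some $n$, the set $\{\gamma\mid\delta_\gamma\in H_n\}$ contains a fan. It therefore contains a sequence of distinct points $\gamma_k$ of some $a\in\mathcal A$. Testing on $Y$ and on the vectors $(1_b,e_b)$, $b\in\mathcal A$, shows that the bounded sequence $(\delta_{\gamma_k})$ converges weak\* to $\eta_a$. Thus $\eta_a\in H_n\subset U$, a contradiction. So $X_2$ fails (b), and hence (a). ■

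Outside the WCG class we do not have a description of (b) by classical properties of $X$. By Proposition 8, no isomorphic property of $X^*$ alone can provide one.

## 4 Proofs of Theorems 4 and 5

We begin by removing the convexity requirement from Theorem 2(iv).

**Lemma 9** *Assume that $X$ contains no copy of $\ell_1$, and let $F\subset X^{**}$ be nonempty, weak\*\*-closed and convex. If $\operatorname{epi}\sigma_F$ contains countably many weak\*-compact sets with dense union, then $F$ is realizable.*

**Proof.** The norm-closed convex hulls of these sets lie in $\operatorname{epi}\sigma_F$. They are weak\*-compact by Proposition 1(i), applied to $X\times\mathbb R$. So Theorem 2(iv) holds. ■

**Lemma 10** *Properties* (a) *and* (b) *are equivalent.*

**Proof.** Assume (a), and let $U\subset X^*$ be nonempty, open and convex. After a translation, $\theta\in U$. The gauge of $U$ is then the support function of a nonempty weak\*\*-compact convex set $F$. By (3),
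$$U=\{\sigma_F<1\}=\bigcup_n\{\sigma_{C_n}\le1-1/n\},$$
and the sets on the right are weak\*-closed.

Assume (b). Every $z\in X^{**}$ is weak\* Borel on $X^*$, since the sets $\{z<t\}$ are open and convex. By Proposition 1(i), $X$ contains no copy of $\ell_1$. Let $F$ be nonempty, weak\*\*-compact and convex. For each rational $t$, the open convex set $\{\sigma_F<t\}$ is a countable union of weak\*-compact sets $K_{t,n}$. The sets $K_{t,n}\times\{t\}$ have dense union in $\operatorname{epi}\sigma_F$, and Lemma 9 applies. ■

**Lemma 11** *Property* (a) *implies* (c).

**Proof.** Sequential density follows from Corollary 3. Suppose that a separable closed subspace $S\subset X$ has nonseparable dual, and identify $S^{**}$ with $S^{\perp\perp}$. Take a biorthogonal system $(u_i,z_i)_{i\in I}$ as in Proposition 1(ii), normalized by $\|z_i\|=1$. For $I'\subset I$, put
$$F_{I'}:=\overline{\operatorname{co}}^{w^{**}}\big(\{\theta\}\cup\{z_i\mid i\in I'\}\big)\subset S^{\perp\perp}.$$
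The supremum of $u_i$ on $F_{I'}$ is $1$ if $i\in I'$ and $0$ otherwise. We thus have $2^{\mathfrak c}$ distinct weak\*\*-compact convex sets.

On the other hand, let $F\subset S^{\perp\perp}$ be realizable and take $f$ as in Theorem 2(iii). By (2), $(f+\mathrm I_S)^{**}=f^{**}+\mathrm I_{S^{\perp\perp}}$, and so $F=\{(f+\mathrm I_S)^{**}=0\}$. Thus $F$ is determined by the continuous function $f|_S$. There are only $\mathfrak c$ continuous functions on $S$, so (a) fails. ■

The next lemma completes the proof of Theorem 4.

**Lemma 12** *If $X$ is WCG and satisfies* (c), *then it satisfies* (a).

**Proof.** Let $(x_\gamma,x_\gamma^*)_{\gamma\in\Gamma}$ be a shrinking Markushevich basis with $\|x_\gamma^*\|=1$. For $z\in X^{**}$ put $\operatorname{supp}z:=\{\gamma\mid\langle z,x^*_\gamma\rangle\ne0\}$. This set is countable when $z\in X$. By sequential density, it is countable for every $z\in X^{**}$.

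Fix a nonempty weak\*\*-compact convex set $F$. For each finite $r\subset\Gamma$, the space $E_r:=\operatorname{span}\{x_\gamma^*\mid\gamma\in r\}$ is finite-dimensional. So there is a nonempty countable set $F_r\subset F$ with $\sigma_{F_r}=\sigma_F$ on $E_r$. Put
$$\hat r:=\bigcup_{z\in F_r}\operatorname{supp}z,$$
and write this countable set as the union of an increasing sequence of finite sets $\hat r_n$. If $s\supset r$ is finite and $s\cap\hat r\subset r$, every member of $F_r$ vanishes at $x_\gamma^*$ for $\gamma\in s\setminus r$. Hence, for all scalars $c_\gamma$,
$$\sigma_F\Big(\sum_{\gamma\in r}c_\gamma x_\gamma^*\Big)=\sigma_{F_r}\Big(\sum_{\gamma\in s}c_\gamma x_\gamma^*\Big)\le\sigma_F\Big(\sum_{\gamma\in s}c_\gamma x_\gamma^*\Big).\tag{5}$$

Let $\mathcal S_n$ be the family of sets $s\subset\Gamma$ such that $|s|\le n$ and
$$s\cap\hat r\subset\hat r_n\quad\text{for every }r\subset s.\tag{6}$$
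Each finite subset of $\Gamma$ belongs to $\mathcal S_n$ for all large $n$. Define
$$G_n:=\Big\{(u,t)\ \Big|\ u=\sum_{\gamma\in s}c_\gamma x_\gamma^*,\ \ s\in\mathcal S_n,\ \ |c_\gamma|\le n,\ \ \sigma_F(u)\le t\le n\Big\}.$$
These sets are bounded. Their union is dense in $\operatorname{epi}\sigma_F$, because $\sigma_F$ is continuous and the basis is shrinking. An Asplund space contains no copy of $\ell_1$. So by Lemma 9 it suffices to show that the weak\* closure of $G_n$ lies in $\operatorname{epi}\sigma_F$.

Let $(u,t)$ be the weak\* limit of a universal net $(u_\alpha,t_\alpha)$ in $G_n$. Write $u_\alpha=\sum_{\gamma\in s_\alpha}c^\alpha_\gamma x_\gamma^*$ as above, with $c_\gamma^\alpha:=0$ for $\gamma\notin s_\alpha$. Let $r$ be the set of those $\gamma$ that eventually belong to $s_\alpha$. Then $|r|\le n$, and by universality every $\gamma\notin r$ eventually lies outside $s_\alpha$.

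We have $c_\gamma^\alpha\to\langle x_\gamma,u\rangle$ for every $\gamma$, and this limit is zero for $\gamma\notin r$. Since the $x_\gamma$ span a dense subspace, $u=\sum_{\gamma\in r}\langle x_\gamma,u\rangle x_\gamma^*$. Consequently
$$w_\alpha:=\sum_{\gamma\in r}c_\gamma^\alpha x_\gamma^*\longrightarrow u\quad\text{in norm}.$$
Eventually $s_\alpha$ contains $r$ and misses the finite set $\hat r_n\setminus r$. For such $\alpha$, (6) gives $s_\alpha\cap\hat r\subset r$, and then (5) gives $\sigma_F(w_\alpha)\le\sigma_F(u_\alpha)\le t_\alpha$. In the limit we obtain $\sigma_F(u)\le t$. ■

We turn to Theorem 5, starting with spaces of small density.

**Lemma 13** *If $X$ satisfies* (a) *and $\operatorname{dens}X^*<\mathfrak b$, then it satisfies* (d).

**Proof.** Let $F$ be nonempty, weak\*\*-closed and convex. Fix $z_0\in F$ and put $F_k:=F\cap(\|z_0\|+k)B_{X^{**}}$. Then $\sigma_{F_k}$ increases pointwise to $\sigma_F$. By (a) and (3), there are convex sets $C_{k,n}\subset X$, decreasing in $n$, such that $\sigma_{F_k}=\inf_n\sigma_{C_{k,n}}$.

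Choose a dense subset $D$ of $\operatorname{epi}\sigma_F$ with $|D|<\mathfrak b$. For each $(u,t)\in D$, choose $\varphi_{u,t}\in\mathbb N^{\mathbb N}$ such that
$$\sigma_{C_{k,\varphi_{u,t}(k)}}(u)\le t+1/k\quad\text{for all }k.$$
Since $|D|<\mathfrak b$, there is $\psi\in\mathbb N^{\mathbb N}$ such that each $\varphi_{u,t}$ exceeds $\psi$ at only finitely many indices. Put $\psi_j(k):=\max\{\psi(k),j\}$ and
$$K_j:=\big\{(u,t)\in jB_{X^*}\times[-j,j]\ \big|\ \sigma_{C_{k,\psi_j(k)}}(u)\le t+1/k\ \text{ for all }k\big\}.$$
These sets are convex and weak\*-compact. If $(u,t)\in K_j$, then $\sigma_{F_k}(u)\le t+1/k$ for all $k$, so $K_j\subset\operatorname{epi}\sigma_F$. If $(u,t)\in D$, then $\varphi_{u,t}\le\psi_j$ everywhere for large $j$, so $D\subset\bigcup_jK_j$. Hence Theorem 2(iv) holds. ■

**Lemma 14** *Let $X$ be a nonreflexive Asplund space with $\operatorname{dens}X^*\ge\mathfrak b$. Then $X^{**}$ contains a nonempty weak\*\*-closed convex cone that is not realizable.*

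**Proof.** Take $(x_m)$ and $(v_k)$ as in Proposition 1(v), and let $S$ be the closed span of the $x_m$. The dual $S^*$ is separable. Extend a dense sequence of $B_{S^*}$ to functionals in $B_{X^*}$, and let $Z\subset X^*$ be the closed span of these extensions and the $v_k$. Then $Z$ is separable. The restriction map $Z\to S^*$ is onto, because the image of $B_Z$ is dense in $B_{S^*}$.

Let $(y_i,z_i)_{i\in I}$ be as in Proposition 1(iv), so that $|I|\ge\mathfrak b$. Every element of $X^*$ is annihilated by all but countably many $z_i$. After discarding countably many indices, we may therefore assume that every $z_i$ vanishes on $Z$. Subtract from each $y_i$ an element of $Z$ with the same restriction to $S$. The system remains biorthogonal, and now every $y_i$ vanishes on $S$.

Fix an unbounded family $\mathcal B\subset\mathbb N^{\mathbb N}$ of cardinality $\mathfrak b$, and index a subsystem by $\mathcal B$. For $\varphi\in\mathcal B$ and $m\ge1$, define
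$$a_\varphi:=y_\varphi+v_0+\sum_{n\ge1}2^{-n}v_{\varphi(n)}\in X^*,\qquad g_m:=2x_0-x_m\in X .$$
We have $\langle x_0,a_\varphi\rangle=1$ and $\langle x_m,a_\varphi\rangle=1+\sum_{n:\,\varphi(n)\le m}2^{-n}$. Therefore
$$\langle g_m,a_\varphi\rangle=\sum_{n:\ \varphi(n)>m}2^{-n},\qquad\langle z_\varphi,a_{\varphi'}\rangle=\begin{cases}1&\text{if }\varphi'=\varphi,\\0&\text{otherwise.}\end{cases}\tag{7}$$

Let $P$ be the closed convex cone generated by the $a_\varphi$. The sequence $(g_m)$ is bounded in $X$, and by (7) it decreases to zero at each generator. Hence it decreases to zero at every point of $P$. Each $g_m$ is weak\*-continuous, so Dini's theorem gives
$$g_m\to0\quad\text{uniformly on every weak*-compact subset of }P.\tag{8}$$
Moreover,
$$\langle z_\varphi,u\rangle\le2^n\langle g_m,u\rangle\quad\text{for all }u\in P,\text{ whenever }\varphi(n)>m.\tag{9}$$
Indeed, (7) gives this inequality at the generators, and it passes to their closed convex cone.

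Put $F:=\{z\in X^{**}\mid\langle z,u\rangle\le0\text{ for all }u\in P\}$. By the bipolar theorem, $\operatorname{epi}\sigma_F=P\times[0,+\infty)$. Suppose that $F$ is realizable. Projecting the sets in Theorem 2(iv), we obtain weak\*-compact sets $K_j\subset P$ with dense union in $P$. By (8), there is $\psi\in\mathbb N^{\mathbb N}$ such that
$$g_{\psi(n)}\le4^{-n}\quad\text{on }K_1\cup\dots\cup K_n .$$
Since $\mathcal B$ is unbounded, some $\varphi\in\mathcal B$ satisfies $\varphi(n)>\psi(n)$ for infinitely many $n$. For each such $n$, (9) shows that $z_\varphi\le2^{-n}$ on $K_1\cup\dots\cup K_n$. Hence $z_\varphi\le0$ on every $K_j$, and by density on all of $P$. This contradicts $\langle z_\varphi,a_\varphi\rangle=1$. ■

**Proof of Theorem 5.** If $X$ is reflexive, every nonempty weak\*\*-closed convex set $F$ lies in $X$, and Theorem 2(ii) holds with $C_n:=F$. If $X$ satisfies (b) and $\operatorname{dens}X^*<\mathfrak b$, then (d) follows from Lemmas 10 and 13.

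Conversely, (d) implies (a). So $X$ satisfies (b) and is Asplund, by Lemmas 10 and 11. If $X$ is not reflexive, Lemma 14 forces $\operatorname{dens}X^*<\mathfrak b$. ■
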